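# Asymptotically unbiased Cox and logistic regression for concentrated non-Gaussian covariates, up to an explicit ratio $p/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of covariates $p$ is proportional to the sample size $N$, overfitting biases Cox and logistic regression. The known corrections rely on Gaussian risk scores. We construct a modified regression, convex for given values of two data-determined scalars, that needs no knowledge of the covariate distribution, the signal strength or the censoring mechanism. We assume sub-Gaussian covariates with well-conditioned covariance and concentrated quadratic forms, a bounded signal, a Lipschitz log base hazard rate and non-degenerate follow-up. If $\zeta=p/N$ is below an explicit value $\zeta_c$, the whole bias vector has length $O(N^{-1/2+\gamma})$, where $\gamma>0$ can be chosen arbitrarily small. Under a transversality condition, automatic for logistic regression, Wald intervals are asymptotically exact for all but $N^{2/3}$ coefficients. For logistic regression we also prove a matching lower bound, near models with an arbitrary sub-Gaussian risk score and otherwise Gaussian covariates. There no asymptotically unbiased estimator has smaller worst-case error, and beyond a second value $\zeta^*$ none has bounded error. For balanced outcomes and weak signals, $\zeta_c\approx0.45$ and $\zeta^*\approx0.48$.

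*Keywords*: Cox proportional hazards, logistic regression, overfitting, bias correction, censoring, cavity method

## 1. Introduction

Maximum likelihood (ML) estimates in logistic regression and in the Cox model [1] are biased when $\zeta=p/N$ is not small. Practitioners guard against this with rules on the number of events per variable [2, 3]. The classical corrections [4, 5] make no use of the covariate distribution, but they remove only the leading order of the bias.

Theories valid at finite $\zeta$ are more recent. The replica method was applied to the Cox model in [6]. Sheikh and Coolen [7] added ridge regularization and computed the penalty that makes the regression unbiased. Their prescription requires the signal strength and the spectrum of the covariance matrix, and they name censoring and non-Gaussian risk scores as the next problems. For Gaussian covariates, censoring was included in [8], the order parameters were estimated from data in [9], and Gaussian comparison methods were applied in [10, 11]. For logistic and related models there are rigorous corrections based on rescaling [12–14] or on moments [15].

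All these corrections use Gaussian, or asymptotically Gaussian, risk scores. The mean of the ML estimator is then parallel to the true coefficient vector, and one number describes the bias. In general this is false, already at leading order [4]. Non-Gaussian structure changes the asymptotic theory [16], and covariate-dependent missingness defeats standard debiasing [17]. Distribution-free corrections of high order [18] stop short of the proportional regime. For linear regression with unknown covariance, the parametric rate is lost when $\zeta>1$ [19].

Our starting point is that the inference noise enters a leave-one-out risk score as a Gaussian measurement error, even if the risk score itself is far from Gaussian. We therefore design the loss so that its leave-one-out form is a score corrected for measurement error. For binary outcomes $\Delta_i$ the result is a change of link function:

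$$\sum_{i}(\Delta_i-m_i)\,(1,z_i)=0,\qquad \log\frac{m_i}{1-m_i}-x\Big(m_i-\frac12\Big)=\alpha+\beta\cdot z_i. \tag{1.1}$$

Here $x$ is adjusted until $x\sum_im_i(1-m_i)$ and $x\sum_i(\Delta_i-m_i)^2$ are both close to $p$.

In this paper we prove that (1.1) and its Cox counterpart remove the bias in every direction. This holds for concentrated covariates and $\zeta<\zeta_c$, under assumptions (A1)–(A3) below. For logistic regression we further show that the remaining noise is the least possible for an asymptotically unbiased estimator, in a local minimax sense.

Several ingredients are known. The corrected score is the conditional score of Stefanski and Carroll [20], and the logistic treatment of hazards follows case-base sampling [21]. We use the leave-one-out method of [22] and a convex–concave potential of the type in [23]. The lower bound uses the cavity equations of Bayes-optimal inference [24].

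## 2. Corrected Cox and logistic regression

### 2.1. A common form for the two models

Write $\rho(v)=1/(1+e^{-v})$ and $\phi(v)=\log(1+e^v)$. The data are $N$ independent copies of $(z,t,\Delta)$, with $z\in\mathbb R^p$.

In the *Cox model* the study ends at time $1$, and the failure time has hazard rate $\lambda^0(s)e^{\beta^0\cdot z}$. The censoring time lies in $[0,1]$ and is independent of the failure time given $z$. It may depend on $z$ in any way that respects (A3) below. We observe the earlier time $t$, and $\Delta=1$ marks a failure. We fix a number $k>0$ and put

$$Y(s)=k\,\mathbb 1\{s\le t\},\qquad \alpha^0=\log(\lambda^0/k),\qquad \kappa=1+k,\qquad J=\lceil\sqrt N\rceil .$$

In the *logistic model* $P(\Delta=1|z)=\rho(\alpha^0+\beta^0\cdot z)$, with $\alpha^0$ constant. We put $Y(s)=1-\Delta$, $\kappa=1$ and $J=1$, and let $t$ be an independent uniform dummy variable.

In both cases $\Delta+\int_0^1Y\le\kappa$, and for bounded $h$

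$$\mathbb E[\Delta h(t)|z]=\int_0^1h(s)\,e^{\alpha^0(s)+\beta^0\cdot z}\,\mathbb E[Y(s)|z]\,ds. \tag{2.1}$$

The law of the data may depend on $N$. We assume the following, with fixed constants $K$ and $K_q$.

**(A1)** $|\mathbb Ez|\le K$, and the covariance matrix $A$ has its eigenvalues in $[1/K,K]$. For all unit vectors $a$, matrices $B$ and $q<\infty$, the vector $\tilde z=z-\mathbb Ez$ satisfies

$$\mathbb E\,e^{(a\cdot\tilde z)^2/K^2}\le2,\qquad \|\tilde z\cdot B\tilde z-\operatorname{tr}AB\|_{L^q}\le K_q\|B\|_F .$$

**(A2)** $|\beta^0|\le K$, and $\alpha^0$ is bounded by $K$ and $K$-Lipschitz.

**(A3)** $\mathbb E[\mathbb 1\{Y(1)>0\}(a_0+a\cdot z)^2]\ge(a_0^2+|a|^2)/K$ for all $(a_0,a)$.

The two inequalities in (A1) hold for bounded linear images of independent sub-Gaussian variables, including discrete ones, and for vectors with the convex concentration property [25]. They survive any bounded change of density. They do not force $\beta^0\cdot z$ to be close to Gaussian. Assumption (A3) says that the subjects who complete the study have non-degenerate covariates. For the logistic model it follows from (A1) and (A2), with a larger $K$.

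### 2.2. The regression protocol

Let $\alpha$ range over the step functions on $J$ equal bins of $[0,1]$. For $x\ge0$ and $0<\tau<4/\kappa$ define, for one sample,

$$L(u,\alpha)=\Delta\,\phi\big(-u-\alpha(t)-\tfrac x2\big)+\int_0^1Y(s)\,\phi\big(u+\alpha(s)-\tfrac x2\big)ds, \tag{2.2}$$

$$\ell(v,\alpha)=\max_u\Big\{L(u,\alpha)-\frac{(u-v)^2}{2\tau}\Big\}. \tag{2.3}$$

Since $L_{uu}\le\kappa/4<1/\tau$, the maximizer is unique. At the maximizer,

$$\nabla\ell=\nabla L,\qquad \nabla^2\ell=\nabla^2L+\frac{\tau\,\nabla L_u\nabla L_u^T}{1-\tau L_{uu}}\succeq\nabla^2L, \tag{2.4}$$

so $\ell$ is convex. Let $(\hat\beta,\hat\alpha)$ minimize $\sum_i\ell_i(\beta\cdot z_i,\alpha)$, let $u_i$ be the corresponding maximizers in (2.3), and put

$$\hat d=\frac1N\sum_iL_{i,uu}(u_i,\hat\alpha),\qquad \hat r=\frac1N\sum_iL_{i,u}(u_i,\hat\alpha)^2 .$$

Fix $\gamma\in(0,1/6)$ and a large constant $R$, and let $\epsilon_N=N^{-1/2+\gamma}$. Consider the pairs $(\tau,x)$ on the grid of mesh $1/N$ in $[1/R,\,4/\kappa-1/R]\times[0,4]$. We call a pair *admissible* if there is a minimizer with $|\hat\beta|\le R$, $\|\hat\alpha\|_\infty\le R$ and

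$$|\tau\hat d-\zeta|+|\tau^2\hat r-\zeta x|\le\epsilon_N. \tag{2.5}$$

The *corrected estimator* is the minimizer at an admissible pair with the smallest $x$. If there is no admissible pair, it is set to zero. Its standard errors are $s_\mu^2=(x/\tau)(\mathcal H^{-1})_{\mu\mu}$, where $\mathcal H$ is the Hessian of $\sum_i\ell_i$ in $(\beta,\alpha)$.

### 2.3. Order parameter equations

Throughout, $\xi$ is an independent standard Gaussian variable. Put $a(s)=\alpha^0(s)+\beta^0\cdot z+\sqrt x\,\xi$. Shifting $\xi$ by $\sqrt x$ in (2.1) gives

$$\mathbb E\big[\Delta\,h(a(t)+\tfrac x2,t)\,\big|z\big]=\mathbb E\Big[\int_0^1Y(s)\,e^{a(s)-x/2}\,h(a(s)-\tfrac x2,s)\,ds\,\Big|z\Big]. \tag{2.6}$$

Take $h(v,s)$ to be $\rho(-v)$ times any bounded function of $s$, and use $e^v\rho(-v)=\rho(v)$. We obtain

$$\mathbb E\big[\nabla L(\beta^0\cdot z+\sqrt x\,\xi,\alpha^0)\,\big|z\big]=0. \tag{2.7}$$

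This holds for every $z$ and every censoring mechanism, which is why neither has to be modelled.

Define $d(x)=\mathbb EL_{uu}$ and $r(x)=\mathbb EL_u^2$, at the arguments in (2.7). The population version of (2.5) is

$$\tau\,d(x)=\zeta,\qquad f(x):=\frac{x\,d(x)^2}{r(x)}=\zeta. \tag{2.8}$$

Let $\omega=\rho(-a(t)-x/2)$. Using (2.6) with $h=\rho(-v)^2$, and then differentiating in $x$, we find

$$d(x)=\mathbb E[\Delta\omega],\qquad d'(x)=-\mathbb E[\Delta\omega^2(1-\omega)]<0. \tag{2.9}$$

In the Cox model $-L_u$ is the difference of two non-negative terms, bounded by $1$ and $k$, each with mean $d$. Hence $r\le\kappa d$.

In the logistic model $-L_u=\Delta-m$, where $m=\rho(a+x(\Delta-\frac12))$. This $m$ is the conditional mean of $\Delta$ given $z$ and $\Delta+\xi/\sqrt x$. Hence

$$r(x)=d(x)=\mathbb E\operatorname{Var}\big(\Delta\,\big|\,z,\ \Delta+\xi/\sqrt x\big),\qquad f(x)=x\,d(x)\le1. \tag{2.10}$$

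By (2.9), $f'=\mathbb E[m(1-m)\{1-xm(1-m)\}]$, which is bounded away from zero on $[0,4]$. Equations (2.8) now force $\tau=x$. The search in Section 2.2 may therefore be confined to the diagonal, where the stationarity conditions are (1.1).

For both models we define

$$\zeta_c=\frac{4\,d(4)}\kappa=\frac4\kappa\,\mathbb E\Big[\Delta\,\rho\big(-\alpha^0(t)-\beta^0\cdot z-2-2\xi\big)\Big]. \tag{2.11}$$

We have $f(0)=0$ and $f(4)\ge\zeta_c$. So for $\zeta<\zeta_c$ the equation $f(x)=\zeta$ has a smallest root $x_*<4$. Since $d$ decreases, $\tau_*=\zeta/d(x_*)\le4\zeta/(\kappa\zeta_c)<4/\kappa$.

### 2.4. Main results

An event holds *with overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. The constants $c,C>0$ in Theorem 1 and its proof depend only on $K,(K_q),k,R$ and $\gamma$.

**Theorem 1.** *Consider either model. Assume (A1)–(A3) and $1/K\le\zeta\le\zeta_c-1/K$, and let $R$ be large enough in terms of $K$ and $k$.*

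*(i) Let $a$ be any unit vector. With overwhelming probability an admissible pair exists, and at every admissible pair each of*

$$|a\cdot(\hat\beta-\beta^0)|,\qquad \big|(\hat\beta-\beta^0)\cdot A(\hat\beta-\beta^0)-x\big|,\qquad |f(x)-\zeta|,\qquad \sup_{s\le1}\Big|\int_0^s(e^{\hat\alpha}-e^{\alpha^0})\Big|$$

*is at most $C\epsilon_N$. In particular, the corrected estimator satisfies $|\mathbb E\hat\beta-\beta^0|\le CN^{-1/2+\gamma}$.*

*(ii) Suppose also that $f(x)\le\zeta-(x_*-x)/K$ for $x\le x_*$. For the logistic model this always holds, with a larger $K$. Then, uniformly over all indices $\mu$ outside a non-random set of at most $N^{2/3}$, the law of $(\hat\beta_\mu-\beta^0_\mu)/s_\mu$ converges to the standard Gaussian.*

For the lower bound, fix a *reference* logistic model. Its covariates are $z=(z_0,z_\perp)$, where $z_0$ has any fixed sub-Gaussian law with mean zero and variance one, and $z_\perp\sim\mathcal N(0,I_{p-1})$ is independent of $z_0$. Its log odds are $\theta^\circ=\alpha^\circ+Sz_0$.

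For $0<\epsilon<1$, let $\mathcal U_\epsilon$ consist of the logistic models with intercept $\alpha^\circ$, with $|\beta^0-(S,0)|\le\epsilon$, and with a covariate law whose density relative to the reference lies in $[1-\epsilon,1+\epsilon]$. With $d$ computed at the reference, put

$$x_*=\inf\{x>0:x\,d(x)\ge\zeta\},\qquad \zeta^*=\sup_{x>0}x\,d(x).$$

For $\zeta<\zeta_c$ this is the earlier $x_*$, and $x_*=\infty$ for $\zeta>\zeta^*$.

**Theorem 2.** *Let $p/N\to\zeta\in(0,\infty)$ and $0<\epsilon<1$. If estimators $\tilde\beta$ satisfy $\sup_{\mathcal U_\epsilon}|\mathbb E\tilde\beta-\beta^0|\to0$, then*

$$\liminf_{N\to\infty}\ \sup_{\mathcal U_\epsilon}\ \mathbb E|\tilde\beta-\beta^0|^2\ge x_* .$$

*In particular, for $\zeta>\zeta^*$ no such estimators have bounded mean squared error.*

The two theorems match when $\zeta<\zeta_c$. For small $\epsilon$, assumptions (A1)–(A3) hold uniformly on $\mathcal U_\epsilon$, and $A$ and $d$ are within $O(\epsilon)$ of their reference values. Since $f'\ge c$ on $[0,4]$, Theorem 1(i) shows that the corrected estimator is asymptotically unbiased on $\mathcal U_\epsilon$, with mean squared error $x_*+O(\epsilon)+o(1)$.

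### 2.5. The limits $\zeta\to0$ and $k\to\infty$, and events per variable

To first order in $x$, equation (1.1) gives $m_i=\rho_i+h_i(\rho_i-\frac12)$, with $\rho_i=\rho(\alpha+\beta\cdot z_i)$ and $h_i=x\rho_i(1-\rho_i)$. This is Firth's adjustment [5], with $h_i$ in the role of the leverage.

In the Cox model, $x_*/\zeta\to r(0)/d(0)^2$ as $\zeta\to0$. This ratio tends to the classical value $1/P(\Delta=1)$ as $k\to\infty$. In the same limits (2.2) becomes the usual negative log-likelihood, up to a constant.

For logistic regression with $\alpha^0=0$ and $\beta^0=0$ we have $f(4s)=s[1-\mathbb E\tanh(s+\sqrt s\,\xi)]$. Numerically this gives $\zeta_c\approx0.45$ and $\zeta^*\approx0.48$. The same function governs the decoding of binary signals from random linear measurements [26].

For the Cox model, let $\bar\lambda=\mathbb E[\lambda^0(t)e^{\beta^0\cdot z}|\Delta=1]$ be the mean hazard rate of the cases at failure. If $k\ge\bar\lambda$, Jensen's inequality in (2.11) gives

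$$\zeta_c\ge\frac{4P(\Delta=1)}{1+k}\,\mathbb E\rho(-2-2\xi),\qquad \mathbb E\rho(-2-2\xi)\approx0.225 .$$

So $1.12(1+k)$ expected events per variable are enough to ensure $\zeta<\zeta_c$.

## 3. Cavity theory

### 3.1. Conventions

This section proves Theorem 1. The minimizers transform covariantly under affine changes of $z$, so we may assume $\mathbb Ez=0$ and $A=I$. Write $\vartheta=(\beta,\alpha)$ and $|\vartheta|^2=|\beta|^2+\int\alpha^2$. Until Section 3.6 the pair $(\tau,x)$ is any fixed grid point, and all estimates are uniform in it.

We write $X\prec X'$ if, for every $\varepsilon>0$, $|X|\le N^\varepsilon X'$ with overwhelming probability. We write $X\simeq X'$ if $|X-X'|\prec N^{-1/2}$. Inverse Hessians are set to zero when the samples that define them violate Lemma 1 below. All variables then have polynomially bounded moments, so bounds by non-random quantities pass to expectations and conditional expectations.

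We need the envelope

$$M(u,\alpha;\tau')=\min_v\Big\{\ell(v,\alpha)+\frac{(v-u)^2}{2\tau'}\Big\}.$$

Its minimizer is $v=u-\tau'M_u$, and

$$\nabla M=\nabla\ell,\qquad M_{uu}=\frac{\ell_{vv}}{1+\tau'\ell_{vv}},\qquad \partial_{\tau'}M=-\tfrac12M_u^2,\qquad M(\cdot,\cdot;\tau)=L. \tag{3.1}$$

The last identity is the reason for the definition (2.3).

For a direction $\delta=(\delta_\beta,\delta_\alpha)$ put

$$|\delta|_i=|\delta_\beta\cdot z_i|+\Delta_i|\delta_\alpha(t_i)|+\|\delta_\alpha\|_2 .$$

Given $z$, failures have density at most $Ce^{\beta^0\cdot z}$, so $\mathbb E|\delta|_i^2\le C|\delta|^2$. The derivatives of $\phi$ are bounded and $1-\tau L_{uu}\ge c$. Hence the first three derivatives of $\ell_i$ in $\vartheta$ are bounded by

$$C|\delta|_i,\qquad C|\delta|_i|\delta'|_i,\qquad C|\delta|_i|\delta'|_i\big(|\delta''_\beta\cdot z_i|+\|\delta''_\alpha\|_\infty\big). \tag{3.2}$$

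The same holds for $M$ with $\tau'\in[c,C]$, and for the derivatives of $\ell$ and $M$ in their scalar arguments and parameters. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $C_0$. With overwhelming probability, every bin contains at most $CN/J$ failures, $N^{-1}\sum_i|\delta|_i^2\le C|\delta|^2$ for all $\delta$, and the Hessian of $N^{-1}\sum_i\ell_i$ is at least $c(C_0)I$ whenever $|\beta|+\|\alpha\|_\infty\le C_0$. This remains true if one sample is omitted.*

To avoid assuming that a minimizer exists, we add a confining term. Let $\chi$ be smooth, convex and non-decreasing, eventually of slope one, and zero on $[0,R_1^2]$. We choose $R_1$ so that admissible minimizers have $|\hat\beta|,\|\hat\alpha\|_\infty\le R_1-1$ in the present coordinates. From now on $\hat\vartheta$ is the minimizer of least norm of

$$F(\vartheta)=\frac1N\sum_i\ell_i(\beta\cdot z_i,\alpha)+\chi(|\beta|^2)+\int_0^1\chi(\alpha^2).$$

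Comparison with $F(0)$ gives $|\hat\vartheta|\le C$. Stationarity in each bin gives $\|\hat\alpha\|_\infty\le C$ with overwhelming probability. We put

$$\eta(\beta)=2\chi'(|\beta|^2),\qquad (b,\bar\alpha)=\mathbb E\hat\vartheta,\qquad \bar\eta=\mathbb E\eta(\hat\beta),\qquad w_i=\ell_{i,vv}(\hat\beta\cdot z_i,\hat\alpha).$$

### 3.2. Adding one sample

Let $F_-$ be $F$ without its last sample, whose covariates we call $z$. Let $\hat\vartheta_-$ be its minimizer and $G$ its inverse Hessian there. Put $\tau_-=N^{-1}\operatorname{tr}G_{\beta\beta}$, which lies in $[c,C]$ with overwhelming probability, and

$$\psi=(gz,\psi_\alpha)=-\nabla_\vartheta M(\hat\beta_-\cdot z,\hat\alpha_-;\tau_-),\qquad g=-M_u .$$

**Lemma 2.** *We have $|\hat\vartheta-\hat\vartheta_--G\psi/N|\prec1/N$. Moreover $\hat\vartheta\simeq\hat\vartheta_-$, $\ \hat\beta\cdot z\simeq\hat\beta_-\cdot z+\tau_-g$, and $\|\hat\alpha-\hat\alpha_-\|_\infty\prec N^{-1/2}$.*

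*Proof.* Split $\delta=G\psi/N$ into $\delta'=gG(z,0)/N$ and $\delta''=G(0,\psi_\alpha)/N$. We have $|g|\le\kappa$, $\|\psi_\alpha\|_1\le C$ and $\|\psi_\alpha\|_2\le C\sqrt J$. Since $z$ is independent of the other samples, (A1) gives

$$|\delta'|+\max_{j<N}|\delta'_\beta\cdot z_j|\prec N^{-1/2},\qquad \|G_{\alpha\beta}z\|_\infty\prec\sqrt J,\qquad \delta'_\beta\cdot z\simeq\tau_-g .$$

Next, $|\delta''|\le C\sqrt J/N$. So both $\|\delta''_\alpha\|_\infty$ and $\sum_{j<N}(\delta''_\beta\cdot z_j)^2$ are at most $CJ/N$. Also $|\delta''_\beta\cdot z|\le\|G_{\alpha\beta}z\|_\infty\|\psi_\alpha\|_1/N$. As $J\le2\sqrt N$, we obtain

$$|\delta|+\|\delta_\alpha\|_\infty\prec N^{-1/2},\qquad \frac1N\sum_{j<N}(\delta_\beta\cdot z_j)^4\prec N^{-2},\qquad \delta_\beta\cdot z\simeq\tau_-g .$$

Taylor's formula, (3.2) and the Cauchy–Schwarz inequality now give $|\nabla F_-(\hat\vartheta_-+\delta)-\psi/N|\prec1/N$. By (3.1), the gradient of the last sample's loss at $\hat\vartheta_-+\delta$ differs from $-\psi$ by a vector of length $\prec1$. Thus $|\nabla F(\hat\vartheta_-+\delta)|\prec1/N$, and strong convexity gives the first claim. The others follow from it and the last display. ∎

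### 3.3. Self-averaging

**Lemma 3.** *Let $\Phi$ be a non-random map into a Euclidean space, whose first two derivatives are bounded in operator norm on bounded sets. If $\|\nabla\Phi(\hat\vartheta_-)\|_F\prec s$ with $s\ge1$, then $|\Phi(\hat\vartheta)-\mathbb E\Phi(\hat\vartheta)|\prec sN^{-1/2}$. The conclusion also holds, with $s=1$, for sample averages of a fixed smooth function of $\ell_{i,v}$ or $\ell_{i,vv}$.*

*Proof.* By Lemma 2, deleting the last sample changes $\Phi$ by $\nabla\Phi(\hat\vartheta_-)G\psi/N$, up to an error $\prec1/N$. For a sample average the gradient is taken without the last sample, and the required derivative bounds come from (3.2) and Lemma 1.

Let $\mathbb E_N$ denote the average over the last sample. Then $\mathbb E_N\psi\psi^T\preceq CI$, so the change has $\mathbb E_N$ mean square $\prec s^2/N^2$. Its size is $\prec N^{-1/2}$. The same applies to every sample. The Doob martingale differences $D_i$ of $\Phi$ therefore satisfy $|D_i|\prec N^{-1/2}$, and the sum $\mathcal V$ of their conditional variances is $\prec s^2/N$. The Burkholder–Rosenthal inequality in Hilbert space [27] states that

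$$\mathbb E\Big|\sum_iD_i\Big|^q\le C_q\Big(\mathbb E\mathcal V^{q/2}+\sum_i\mathbb E|D_i|^q\Big).$$

Taking $q$ large proves the lemma. ∎

In particular $a\cdot\hat\beta\simeq a\cdot b$ for unit $a$, $\eta(\hat\beta)\simeq\bar\eta$, and $\|\hat\alpha-\bar\alpha\|_\infty\prec\sqrt{J/N}$.

We next show that $\tau_-$ self-averages. Let $T$ and $T_-$ be the inverses of the $\beta\beta$ blocks of $\nabla^2F(\hat\vartheta)$ and $\nabla^2F_-(\hat\vartheta_-)$. Apart from the term $w_Nzz^T/N$, these blocks differ by $N^{-1}\sum_{j<N}\dot w_jz_jz_j^T$ and by a matrix of norm $\prec N^{-1/2}$. Lemmas 1 and 2 give $\sum_j\dot w_j^2\prec1$. Independence gives $\max_{j<N}|z_j\cdot T_-z|\prec\sqrt N$. The matrix $G_{\beta\beta}-T_-$ is bounded and has rank at most $J$, so $N^{-1}z\cdot T_-z\simeq\tau_-$. The resolvent identity and the Sherman–Morrison formula then give

$$\Big|Tz-\frac{T_-z}{1+w_N\tau_-}\Big|\prec1,\qquad \|T-T_-\|_{\rm tr}\prec\sqrt N, \tag{3.3}$$

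where $\|\cdot\|_{\rm tr}$ is the trace norm. Hence $\tau_+=N^{-1}\operatorname{tr}T\simeq\tau_-$. Applying (3.3) to each sample in the identity $\operatorname{tr}(TT^{-1})=p$ gives

$$\zeta\simeq\bar\eta\tau_++\frac1N\sum_i\frac{w_i\tau_+}{1+w_i\tau_+}.$$

The right side increases in $\tau_+$ with slope at least $c$. For each fixed value of $\tau_+$ it self-averages, by Lemma 3. So, with $\bar\tau$ a median of $\tau_+$,

$$\tau_-\simeq\bar\tau,\qquad \bar\tau(\bar d+\bar\eta)\simeq\zeta,\qquad\text{where }\ \bar d=\mathbb E\frac{w_N}{1+\bar\tau w_N}. \tag{3.4}$$

From now on $M$, $g$ and $\psi$ are taken at $\tau'=\bar\tau$, which does not affect Lemma 2. Put $\bar r=\mathbb Eg^2$. Lemmas 2 and 3 give $\mathbb E_NM_{uu}\simeq\bar d$ and $\mathbb E_Ng^2\simeq\bar r$. Using (2.4) as well, we get

$$\hat d\simeq\mathbb E\frac{w_N}{1+\tau w_N},\qquad \hat r\simeq\bar r. \tag{3.5}$$

A subject with $Y(1)>0$ has $\Delta=0$ almost surely. If its fitted risk score is bounded, then $|g|\ge c$ and $w_N\ge c$. By (A3), therefore, $\bar d,\bar r\ge c$. Likewise $d(x),r(x)\ge c$.

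### 3.4. Gaussian statistics of the inference noise

Let $e$ be a random vector independent of the data, with $\mathbb Eee^T\preceq CI$ and with all moments of $|e|/\sqrt N$ bounded. Put $W=e\cdot(\hat\beta_--b)$.

**Lemma 4.** *There is a function $\mathcal E(e)$ with $\mathbb E\mathcal E^2\prec1/N$ such that, whenever $|\varphi|,|\varphi'|,|\varphi''|\le1$,*

$$\Big|\mathbb E\Big[(\bar d+\bar\eta)W\varphi(W)-\bar r\,\frac{e\cdot G_{\beta\beta}e}{N}\,\varphi'(W)\,\Big|\,e\Big]\Big|\le\mathcal E(e). \tag{3.6}$$

*Proof.* We use two bounds on Frobenius norms. First, (A1) and duality give

$$\|\mathbb E[h(zz^T-I)]\|_F\le C\qquad\text{for bounded }h. \tag{3.7}$$

Second, consider a map $\delta_\alpha\mapsto\mathbb E[z\{\Delta h_1\delta_\alpha(t)+\int h_2\delta_\alpha\}]$ with $h_1,h_2$ bounded. Its kernel is, for each $s$, a vector of length at most $C$. So its Frobenius norm is bounded.

Let $U(\vartheta)=-\mathbb E[zM_u(\beta\cdot z,\alpha)]-\eta(\beta)\beta$. By the two bounds, $\nabla U$ is $-(\mathbb EM_{uu}+\eta)I$ on the $\beta$ block, plus a matrix of bounded Frobenius norm. At $\hat\vartheta_-$ the scalar factor is $\simeq-(\bar d+\bar\eta)$. Lemma 3 therefore applies to $U+(\bar d+\bar\eta)\beta$ with $s=1$.

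Let $\hat g=-\ell_{N,v}(\hat\beta\cdot z,\hat\alpha)$. By Lemma 2, $\hat g\simeq g$. Since $|\mathbb E_N[hz]|^2\le\mathbb E_Nh^2$, we have $\mathbb E_N[\hat gz-\eta(\hat\beta)\hat\beta]\simeq U(\hat\vartheta_-)$. For any bounded symmetric function $X$ of the samples, stationarity of $F$ gives

$$\mathbb E\big[(\hat gz-\eta(\hat\beta)\hat\beta)X\big]=0. \tag{3.8}$$

Taking $X=1$ gives $\mathbb EU(\hat\vartheta_-)\simeq0$, and hence

$$U(\hat\vartheta_-)\simeq-(\bar d+\bar\eta)(\hat\beta_--b). \tag{3.9}$$

Now condition on $e$ and put $D=e\cdot(\hat\beta-\hat\beta_-)$. Lemma 2 gives $\mathbb E_ND^2\prec1/N$. Take $X=\varphi(W+D)$ in (3.8), multiply by $e$, and expand in $D$. We bound the errors in mean square over $e$, using $\mathbb E|Be|^2\le C\,\mathbb E\|B\|_F^2$ for matrices $B$ that depend only on the data.

* The term of order zero is $-(\bar d+\bar\eta)\mathbb E[W\varphi(W)|e]$, by (3.9). The error is $\prec N^{-1/2}$.
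* The second-order remainder is at most $C\,\mathbb E[|e\cdot z|D^2|e]$. The rest of the $\eta$ term is at most $C\,\mathbb E[|e\cdot\hat\beta||D|\,|e]$. Both are $\prec N^{-1/2}$.
* The first-order term is $\mathbb E[\varphi'(W)\,\mathbb E_N\{(e\cdot z)\hat gD\}|e]$. Replacing $\hat g$ by $g$, and $D$ by $e\cdot(G\psi)_\beta/N$, costs $\prec N^{-1/2}$ by Lemma 2.

After these replacements, the inner average in the first-order term is

$$N^{-1}e\cdot\big(G_{\beta\beta}\,\mathbb E_N[g^2zz^T]+G_{\beta\alpha}\,\mathbb E_N[g\psi_\alpha z^T]\big)e .$$

By the two Frobenius bounds, the matrix in brackets is $\bar rG_{\beta\beta}+B$ with $\|B\|_F\prec1$. The contribution of $B$ is at most $|e||Be|/N$, which is again $\prec N^{-1/2}$ in mean square. None of these bounds depends on $\varphi$. ∎

For a 1-Lipschitz function $h$, Stein's equation $\varphi'(w)-w\varphi(w)=h(w)-\mathbb Eh(\xi)$ has a solution with $|\varphi|,|\varphi'|,|\varphi''|\le2$ [28, Lemma 2.4]. Let $e$ have the law of $z$, so that $N^{-1}e\cdot G_{\beta\beta}e\simeq\bar\tau$ by (A1). Define

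$$\sigma^2=\frac{\bar\tau\bar r}{\bar d+\bar\eta}\simeq\frac{\bar\tau^2\bar r}{\zeta}. \tag{3.10}$$

Lemma 4 then has the following consequence. Given the last sample, the law of $\hat\beta_-\cdot z$ is within Wasserstein distance $\mathcal E'(z)$ of $\mathcal N(b\cdot z,\sigma^2)$, where

$$\mathbb E\,\mathcal E'(z)^2\prec1/N. \tag{3.11}$$

The variable $(\hat\beta_--b)\cdot z$ is sub-Gaussian, so truncation lets us compare second moments. Together with Lemma 3 this gives

$$|\hat\beta-b|^2\simeq\sigma^2,\qquad |\hat\beta|^2\simeq|b|^2+\sigma^2. \tag{3.12}$$

### 3.5. Conversion into a saddle point problem

Define

$$\Psi(b,\alpha,\sigma,\tau')=\mathbb EM(b\cdot z+\sigma\xi,\alpha;\tau')-\frac{\zeta\sigma^2}{2\tau'}+\chi(|b|^2+\sigma^2)+\int_0^1\chi(\alpha^2).$$

**Lemma 5.** *At $(b,\bar\alpha,\sigma,\bar\tau)$ we have $\mathbb EM_{uu}\simeq\bar d$, $\ \mathbb EM_u^2\simeq\bar r$ and $\nabla\Psi\simeq0$.*

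*Proof.* Let $\Phi(\vartheta)$ be the expectation, at the arguments $(\beta\cdot z,\alpha)$, of $M_{uu}$, of $M_u^2$, or of the derivative of $M$ in a unit direction of $\vartheta$. Expand $\Phi(\hat\beta,\hat\alpha)$ around $\bar\alpha$. The remainder is at most $C\|\hat\alpha-\bar\alpha\|_\infty^2\prec J/N$. The mean of the linear term is the covariance of two $J$-dimensional vectors. By Lemma 3 each has fluctuations $\prec\sqrt{J/N}$. Hence $\mathbb E\Phi(\hat\vartheta_-)\simeq\mathbb E\Phi(\hat\beta_-,\bar\alpha)$.

In each case the integrand is Lipschitz in $u$, with a constant of bounded mean square. By (3.11) we may therefore replace $\hat\beta_-\cdot z$ by $b\cdot z+\sigma\xi$. This proves the first two claims.

Apply the same replacement to the identity $\mathbb E\nabla F(\hat\vartheta)=0$, after using Lemma 2 and (3.1). The confining terms are handled by (3.12) and by expansion around $\bar\alpha$. This gives $\nabla_{b,\alpha}\Psi\simeq0$. Finally, by (3.4) and (3.10),

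$$\partial_\sigma\Psi\simeq\sigma(\bar d+\bar\eta-\zeta/\bar\tau)\simeq0,\qquad 2\,\partial_{\tau'}\Psi\simeq\zeta\sigma^2/\bar\tau^2-\bar r\simeq0.\qquad∎$$

**Lemma 6.** *Use $q=\sigma/\tau'$ in place of $\tau'$. On sets where $|b|$, $\|\alpha\|_\infty$, $\sigma^{\pm1}$ and $q^{\pm1}$ are bounded, $\Psi$ is strongly convex in $(b,\alpha,\sigma)$ and strongly concave in $q$, uniformly in $N$.*

*Proof.* Apart from the convex confining terms,

$$\Psi=\mathbb E\min_v\Big\{\ell(v,\alpha)+\frac q{2\sigma}(v-b\cdot z-\sigma\xi)^2\Big\}-\frac{\zeta q\sigma}2 .$$

Let $\mathcal O$ be the event that $Y(1)>0$, $|b\cdot z|\le C_1$ and $|\xi|\le1$. For large $C_1$, the bounded fourth moments show that (A3) holds on $\mathcal O$, with a smaller constant. On $\mathcal O$ we have $|M_u|\ge c$. Therefore

$$\partial_q^2\Psi=-q^{-2}\,\mathbb E\big[M_u^2/(\ell_{vv}+q/\sigma)\big]\le-c .$$

Put $X=(v-b\cdot z)/\sigma$. The second derivative of $\Psi$ in the direction $(\dot b,\dot\alpha,\dot\sigma)$ is at least

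$$\mathbb E\min_{\dot v}\Big\{\nabla^2\ell[(\dot v,\dot\alpha)]+\frac q\sigma(\dot v-\dot b\cdot z-\dot\sigma X)^2\Big\}\ge c\,\mathbb E\,\mathbb 1_{\mathcal O}\int_0^1\big(\dot b\cdot z+\dot\alpha(s)+\dot\sigma X\big)^2ds,$$

where we used (2.4). On $\mathcal O$ the variable $X$ is bounded, and it increases in $\xi$ with slope at least $c$. So the right side is at least $c\dot\sigma^2$. By (A3) it is also at least $c(|\dot b|^2+\|\dot\alpha\|_2^2)-C\dot\sigma^2$. The two bounds together give strong convexity. ∎

The vector field $(\nabla_{b,\alpha,\sigma}\Psi,-\partial_q\Psi)$ is thus strongly monotone. Two points of such a set at which $|\nabla\Psi|\le\varepsilon$ lie within $C\varepsilon$ of each other.

### 3.6. Proof of Theorem 1

Let $\alpha^J$ be the step function of bin averages of $\alpha^0$. Then $\|\alpha^J-\alpha^0\|_\infty\le CN^{-1/2}$. There are $O(N^2)$ grid points, so the estimates above hold at all of them simultaneously.

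*An admissible pair exists.* Take a grid point within $O(1/N)$ of $(\tau_*,x_*)$. At $(\beta^0,\alpha^J,\sqrt x,\tau)$ we have $M=L$, and the confining terms vanish. By (2.7) and (2.8), $\nabla\Psi\simeq0$ there. Lemmas 5 and 6 give

$$(b,\bar\alpha,\sigma,\bar\tau)\simeq(\beta^0,\alpha^J,\sqrt x,\tau). \tag{3.13}$$

Hence $|\hat\beta-\beta^0|^2\simeq x\le4$ and $\|\hat\alpha-\alpha^0\|_\infty\prec\sqrt{J/N}$. For large $R$ the confining terms are inactive, so $\hat\vartheta$ minimizes $\sum_i\ell_i$ and obeys the size restrictions. By (3.5) and Lemma 5, $\hat d\simeq d(x)$ and $\hat r\simeq r(x)$. So (2.5) holds.

*Every admissible pair is good.* At an admissible pair the minimizer coincides with $\hat\vartheta$. By self-averaging, $\bar\eta\simeq0$, and the confining terms of $\Psi$ vanish near $(b,\bar\alpha,\sigma)$.

The function $s\mapsto\mathbb E[sw_N/(1+sw_N)]$ has slope at least $c$. By (3.4), (3.5) and (2.5), it equals $\zeta+O(\epsilon_N)$ at both $\bar\tau$ and $\tau$. Thus $\bar\tau=\tau+O(\epsilon_N)$. Then (3.10) and (2.5) give $\sigma^2=x+O(\epsilon_N)$.

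Lemma 5 now says that the gradient of $\mathbb EL(b\cdot z+\sqrt x\xi,\alpha)$ at $(b,\bar\alpha)$ is $O(\epsilon_N)$. By (2.7), its gradient at $(\beta^0,\alpha^J)$ is $O(N^{-1/2})$. This function is strongly convex on bounded sets, by the proof of Lemma 6. So

$$|b-\beta^0|+\|\bar\alpha-\alpha^0\|_2\le C\epsilon_N .$$

The first two bounds in (i) follow from Lemma 3 and (3.12). Lemma 5 gives $\hat d=d(x)+O(\epsilon_N)$ and $\hat r=r(x)+O(\epsilon_N)$, and with (2.5) this yields the third.

For the fourth bound, expand the exponential. The quadratic remainder is $\prec J/N+\epsilon_N^2$. The linear term is controlled by Lemma 3 at the bin endpoints, and it varies by $O(N^{-1/2})$ within a bin of the Cox model. In the logistic model it is linear in $s$. Finally, the corrected estimator is bounded and all estimates are uniform in $a$, so the bias bound follows.

*Confidence intervals.* We first work at the grid point used in (3.13). In the present coordinates the original coefficient $\beta_\mu$ is a multiple of $a_\mu\cdot\beta$, with $a_\mu$ a unit vector. The bounds on $A$ give $\sum_\mu a_\mu a_\mu^T\preceq CI$.

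Put $k_\mu=\bar d\,a_\mu\cdot Ta_\mu$. With overwhelming probability,

$$1=\frac1N\sum_iw_i\,(a_\mu\cdot Tz_i)(z_i\cdot a_\mu).$$

Multiply by $k_\mu-1$ and take expectations, keeping only the last sample by symmetry. Use (3.3) to replace $T$ by $T_-$, and then apply $\mathbb E_N$ and (3.7). The result is $\mathbb E(k_\mu-1)=\mathbb E[k_\mu(k_\mu-1)]$, up to errors whose average absolute value over $\mu$ is $\prec N^{-1/2}$. That is,

$$\frac1p\sum_\mu\mathbb E(k_\mu-1)^2\prec N^{-1/2}.$$

Replacing $T$ by the $\beta\beta$ block of either full inverse Hessian changes it by $\prec\sqrt N$ in trace norm.

Now apply Lemma 4 with $e=\sqrt p\,a_\mu$ and $\mu$ uniform, and use (3.13) and Markov's inequality. Outside a set of $o(N^{2/3})$ indices we find, uniformly in $\mu$, that $\sqrt{p/x_*}\,a_\mu\cdot(\hat\beta-\beta^0)$ is asymptotically standard Gaussian. For the same indices, $s_\mu^2$ in the same units is $(1+o(1))x_*/p$ in probability.

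It remains to pass to the selected pair. It has $x\le x_*+O(1/N)$, $f(x)=\zeta+O(\epsilon_N)$ and $\tau d(x)=\zeta+O(\epsilon_N)$. By the hypothesis of (ii) it lies within $C\epsilon_N$ of $(\tau_*,x_*)$. By strong convexity the two minimizers differ by $O(\epsilon_N)$. The $\beta\beta$ blocks of their inverse Hessians then differ by $\prec N\epsilon_N$ in trace norm. On average over $\mu$, the standardized errors and variances thus change by $\prec\epsilon_N$. Since $\gamma<1/6$, this discards only $o(N^{2/3})$ further indices. ∎

## 4. The limits of unbiased logistic regression

### 4.1. A prior with hidden directions

This section proves Theorem 2. We construct a prior under which the covariates are slightly non-Gaussian along a chain of random directions. Each direction serves to hide the effect of the next one.

Let $y=(z_0,\Delta)$, and let $\mathbb E^\circ$ denote averages in the reference model. Shifting the log odds by $\theta$ multiplies the likelihood by

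$$P_\theta(y)=e^{\theta\Delta}\,\frac{1+e^{\theta^\circ}}{1+e^{\theta^\circ+\theta}} .$$

Fix an integer $n$ and a vector $\delta\in\mathbb R^n$ with $|\delta|\le\epsilon/2$. Fix a function $\pi(u,z_0)$ with bounded derivatives in $u\in\mathbb R^n$, with $|\pi-1|\le\epsilon/3$, and with mean one for standard Gaussian $u$. Put $\mathcal L(u,y)=\pi(u,z_0)P_{\delta\cdot u}(y)$.

Let $V$ be a $(p-1)\times n$ matrix with independent $\mathcal N(0,1/(p-1))$ entries. Given $V$, let each sample have density $\mathcal L(V^Tz_\perp,y)/Z(V)$ relative to the reference, where $Z$ normalizes. This is a logistic model with $\beta^0=(S,V\delta)$. It belongs to $\mathcal U_\epsilon$ when $\|V\|\le2$, an event whose probability tends to one.

We also reveal $\sqrt sV+\Xi$, where $\Xi$ has independent standard Gaussian entries. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_-$ be the posterior averages given $N$ and $N-1$ samples. Let $\mathsf C$ and $\mathsf C_-$ be the corresponding covariance matrices of $V$. In a Gaussian channel, $\frac d{ds}\mathbb E\operatorname{tr}\mathsf C=-\mathbb E\|\mathsf C\|_F^2$ [29]. Since $\mathbb E\operatorname{tr}\mathsf C\le n$, we can fix $s\le\sqrt N$ such that

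$$\mathbb E\|\mathsf C\|_F^2+\mathbb E\|\mathsf C_-\|_F^2\le2n/\sqrt N. \tag{4.1}$$

In the next lemma, $(u,y)$ has density $\mathcal L$ relative to the product of $\mathcal N(0,I_n)$ and the reference law of $y$.

**Lemma 7.** *Every limit in distribution $Q$ of $Q_N=\langle V\rangle^T\langle V\rangle$ almost surely has its eigenvalues in $[0,1)$. The matrix $\Omega=(I-Q)^{-1}Q$ satisfies*

$$\zeta\Omega=\mathbb E[gg^T],\qquad g=\mathbb E\big[\nabla_u\log\mathcal L\,\big|\,\Omega u+\Omega^{1/2}\xi,\ y\big], \tag{4.2}$$

*where $\xi\sim\mathcal N(0,I_n)$ and $\Omega$ is held fixed in the averages.*

*Proof.* Let $Q_-=\langle V\rangle_-^T\langle V\rangle_-$, and draw $V^1,V^2,\dots$ independently from $\langle\cdot\rangle_-$. Each has the prior as its marginal law, so $(V^a)^TV^a\to I$ and $Z(V^a)\to1$. By (4.1), $(V^a)^TV^b-Q_-\to0$ for $a\ne b$. Pass to a subsequence along which $Q_-$ converges in law to some $Q$, with $0\preceq Q\preceq I$.

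Suppose first that the last sample is drawn from the reference. The fields $(V^a)^Tz_\perp$ are then Gaussian given the $V^a$. They converge jointly to $\hat u+(I-Q)^{1/2}\xi^a$, where $\hat u\sim\mathcal N(0,Q)$ and the $\xi^a$ are independent. For a function of at most exponential growth, the mean over $j$ draws approximates $\langle\cdot\rangle_-$ in $L^2$ with error $O(j^{-1/2})$. So the averages of $\mathcal L/Z$, $u\mathcal L/Z$ and $\nabla\mathcal L/Z$ converge jointly, with bounded moments, to the corresponding Gaussian averages around $\hat u$.

The actual law of the last sample has density $\langle\mathcal L/Z\rangle_-$. The limit model is therefore the Gaussian law of $(\hat u,u)$, weighted by $\mathcal L(u,y)$. In it, the posterior means of $u$ and of the bounded function $\nabla\log\mathcal L$ are

$$\mathbb E[u|\hat u,y]=\hat u+(I-Q)g,\qquad g=\mathbb E[\nabla\log\mathcal L|\hat u,y].$$

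Moreover $|\langle V\rangle-\langle V\rangle_-|\le C\|\mathsf C_-\|^{1/2}\langle\mathcal L^2\rangle_-^{1/2}/\langle\mathcal L\rangle_-$, which tends to zero in probability. So $Q_N-Q_-\to0$.

The gradient of the log posterior density has posterior mean zero. Gaussian integration by parts gives $\nabla_V\log Z=V\mathcal K(V)$, where $\mathcal K(V)=\mathbb E^\circ\nabla_u^2\pi/Z$. Thus

$$(p-1+s)\langle V\rangle=\sqrt s(\sqrt sV+\Xi)+\sum_iz_{\perp i}\langle\nabla\log\mathcal L_i\rangle^T-N\langle V\mathcal K(V)\rangle .$$

The first term on the right is $O(N^{3/4})$ in $L^2$. The matrix $\mathcal K(V)$ is bounded and converges to a constant $\mathcal K$. Multiply the identity by $\langle V\rangle^T/N$ and by a bounded continuous function of $Q_N$, and take expectations. Using the symmetry between samples and passing to the limit, we obtain, given $Q$,

$$\zeta Q=\mathbb E[\hat ug^T]+(I-Q)\mathbb E[gg^T]-Q\mathcal K .$$

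Another integration by parts gives $\mathbb E[\hat ug^T]=\mathbb E^\circ[\hat u\,\nabla\pi^T]=Q\mathcal K$. Hence $\zeta Q=(I-Q)\mathbb E[gg^T]$, which excludes the eigenvalue $1$. Finally, given $(u,y)$, the vector $(I-Q)^{-1}\hat u$ has the law of $\Omega u+\Omega^{1/2}\xi$. ∎

### 4.2. Construction of the chain

**Lemma 8.** *For every $0<X<x_*$ there are $n$, $\delta$ and $\pi$ as above, with $\delta_n>0$, such that every positive semidefinite solution of (4.2) has $\Omega_{nn}\le\delta_n^2/X$.*

*Proof.* Choose $\zeta_1$ with $\max_{x\le X}xd(x)<\zeta_1<\zeta$. Let $x_1<\dots<x_n=X$ be a geometric sequence with ratio $\zeta/\zeta_1$ and with $x_1<\zeta$.

*Step 1: reduction to scalar channels.* Define $\mathcal J_1=\mathbb E(\partial_1\log\mathcal L)^2$. For $l\ge2$ define

$$\mathcal J_l(\omega)=\mathbb E\Big(\mathbb E\big[\partial_l\log\mathcal L\,\big|\,(u_j)_{j\ne l-1},\ \sqrt\omega\,u_{l-1}+\xi,\ y\big]\Big)^2 .$$

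This is non-decreasing in $\omega$. Once the $u_j$ with $j\ne l-1$ are revealed, the vector $\Omega u+\Omega^{1/2}\xi$ is equivalent to the scalar observation with $\omega=\Omega_{l-1,l-1}$. Revealing variables increases the second moment of a conditional mean. So (4.2) implies $\zeta\Omega_{11}\le\mathcal J_1$ and $\zeta\Omega_{ll}\le\mathcal J_l(\Omega_{l-1,l-1})$. It suffices to arrange that

$$\mathcal J_1<\frac{\zeta\delta_1^2}{x_1},\qquad \mathcal J_l\Big(\frac{\delta_{l-1}^2}{x_{l-1}}\Big)<\frac{\zeta_1\delta_l^2}{x_{l-1}}\quad(2\le l\le n), \tag{4.3}$$

because induction then gives $\Omega_{ll}\le\delta_l^2/x_l$ for all $l$.

*Step 2: choice of the masking functions.* Fix $l\ge2$ and write $x=x_{l-1}$. Put $E_\theta=\exp(\theta\xi/\sqrt x-\theta^2/2x)$. For a smooth compactly supported function $h(\theta,z_0)$, let

$$\Gamma_h=\int h(\theta,z_0)\,E_\theta\,P_\theta(y)\,d\theta .$$

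The product $E_\theta P_\theta$ equals $e^{\theta O}$ times a positive function of $(\theta,z_0)$, where $O=\Delta+\xi/\sqrt x$. By the uniqueness of Laplace transforms, the $\Gamma_h$ are dense among the square integrable functions of $(O,z_0)$. Hence, by (2.10),

$$\inf_h\ \mathbb E^\circ\big(\Delta-\rho(\theta^\circ)+\Gamma_h\big)^2=d(x)<\zeta_1/x. \tag{4.4}$$

For each $l$ we fix a function $h_l$ that achieves a value below $\zeta_1/x_{l-1}$.

*Step 3: definition of $\pi$.* Let $\varphi_l$ be the density of $\mathcal N(0,\delta_l^2)$, and put $m_l=\sum_{j<l-1}\delta_ju_j$. Let $c_0$ be a smooth function supported in $[-1,1]$, with $c_0(0)=1$. Define

$$\pi=1+\sum_{l=2}^n\sqrt{\delta_l}\,\sin(\sqrt{\delta_l}\,u_l)\,a_l,\qquad a_l=c_0(m_l)\,\frac{h_l(\delta_{l-1}u_{l-1},z_0)}{\varphi_{l-1}(\delta_{l-1}u_{l-1})} .$$

Each $a_l$ is bounded together with its derivatives. It involves only the $u_j$ and $\delta_j$ with $j<l$. In particular $\pi$ has mean one.

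Omit all layers beyond $l$, and let $\delta_l\to0$ with the earlier layers fixed. Write $\pi_{<l}$ for the limit of $\pi$. Integrating over $\theta=\delta_{l-1}u_{l-1}$ gives

$$\delta_l^{-2}\,\mathcal J_l(\delta_{l-1}^2/x)\to\mathbb E^\circ\big[(B_1+B_2)^2/B_0\big], \tag{4.5}$$

where $\xi$ and the remaining $u_j$ are standard Gaussian, and

$$B_0=\int\varphi_{l-1}\,E_\theta\,P_{m_l+\theta}\,\pi_{<l}\,d\theta,$$

$$B_1=\int\varphi_{l-1}\,E_\theta\,P_{m_l+\theta}\,\pi_{<l}\,\big[\Delta-\rho(\theta^\circ+m_l+\theta)\big]d\theta,$$

$$B_2=c_0(m_l)\int h_l\,E_\theta\,P_{m_l+\theta}\,d\theta .$$

The passage to the limit is justified because the densities converge and $\delta_l^{-1}\partial_l\log\mathcal L$ stays bounded.

Now let $\sum_{j<l}\delta_j+\sup|\pi_{<l}-1|$ tend to zero in any manner. Then $B_0\to1$, $B_1\to\Delta-\rho(\theta^\circ)$ and $B_2\to\Gamma_{h_l}$ in probability. We have $|B_1|\le B_0$. On $\{|m_l|\le1\}$ we have $|B_2|\le Ce^{C|\xi|}$ and $B_0\ge ce^{-C|\xi|}$, and elsewhere $B_2=0$. The integrand in (4.5) is therefore at most $2B_0+Ce^{C|\xi|}$. This is uniformly integrable, since $B_0\to1$ and $\mathbb E^\circ B_0=1$.

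By (4.4) there is thus an $\epsilon'\in(0,\epsilon/3)$ with the following property. For every $l$, the limit (4.5) is below $\zeta_1/x_{l-1}$ whenever $\sum_{j<l}\delta_j+\sup|\pi_{<l}-1|<\epsilon'$.

*Step 4: choice of the amplitudes.* Take $0<\delta_1<\epsilon'$. With one layer $\mathcal J_1\le\delta_1^2/4$, so the first inequality in (4.3) holds. Then choose $\delta_2,\delta_3,\dots$ in turn. Each $\delta_l>0$ is taken so small that the total size stays below $\epsilon'$, the $l$-th inequality in (4.3) holds, and the earlier strict inequalities persist. The last requirement can be met because, as $\delta_l\to0$, the densities converge and the earlier scores converge boundedly. ∎

### 4.3. Proof of Theorem 2

Take $X<x_*$ and the prior of Lemma 8. Pass to a subsequence along which the worst-case risk converges to its lower limit, which we may assume finite. Let $\tilde\beta_\perp$ be the last $p-1$ coordinates of the estimator.

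On $\{\|V\|\le2\}$ its second moment is bounded. So along a further subsequence $(Q_N,V^T\tilde\beta_\perp,|\tilde\beta_\perp|^2)$ converges in law to some $(Q,m,B)$. Asymptotic unbiasedness and uniform integrability give $\mathbb Em=\delta$.

By (4.1), $(V-\langle V\rangle)^T\tilde\beta_\perp\to0$ in probability. The matrix with blocks $Q,m,m^T,B$ is therefore a limit of Gram matrices, and so $m=Q^{1/2}a$ for some $a$ with $|a|^2\le B$. The Cauchy–Schwarz inequality and Lemmas 7 and 8 give

$$m_n^2\le\Omega_{nn}\,a\cdot(I-Q)a\le\frac{\delta_n^2}X\,(B-|m|^2).$$

The loss $|\tilde\beta_\perp-V\delta|^2$ converges in law to $B-|m|^2+|m-\delta|^2$. By Fatou's lemma and Jensen's inequality, the limiting risk is at least $X\,\mathbb Em_n^2/\delta_n^2\ge X$. Letting $X$ increase to $x_*$ completes the proof. ∎

## 5. Discussion

The aim set out in [7] is a regression protocol that stays unbiased when $p$ is of order $N$. Theorem 1 provides one for concentrated covariates and $\zeta<\zeta_c$. It allows non-Gaussian risk scores and censoring that depends on the covariates. The signal strength and the covariance matrix do not enter the protocol, apart from the crude bound $R$. The cumulative base hazard $k\int_0^se^{\hat\alpha}$ is corrected together with the coefficients. The fitted value of $x$ has a direct meaning: it estimates the mean squared error of the centred risk score of a new subject.

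For logistic regression, Theorem 2 shows that $x\,d(x)=\zeta$ is more than a description of one method. It gives the least worst-case noise compatible with asymptotic unbiasedness near the reference model, and so takes over the role of the Cramér–Rao bound. It also limits what regularization can achieve. If the covariate density is uncertain by any fixed amount, however small, then for $\zeta>\zeta^*$ no penalty and no subsequent correction gives asymptotically unbiased estimates with bounded noise.

Several questions remain open. We have not shown that the bound is attained for $\zeta_c\le\zeta<\zeta^*$, where $x\ge4$ and the link in (1.1) ceases to have a positive derivative. We claim no optimality for the Cox estimator. Theorem 1(i) covers every contrast, but the exact intervals of part (ii) may fail for a small unidentified set of coefficients, which could include one of special interest. Assumption (A1) excludes covariate vectors whose lengths vary strongly between subjects, for which one would expect to need a separate pair $(\tau,x)$ for each subject. Finally, all our results are asymptotic, and the behaviour of the protocol at realistic sample sizes has still to be tested.

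## Appendix A. Uniform convexity of the objective

We prove Lemma 1, using one standard fact [30, Sections 4.6 and 4.7]. For $n$ independent copies of a sub-Gaussian vector in dimension $j$, the sample second moment matrix is within $C\max(\varepsilon,\varepsilon^2)$ of its mean, where $\varepsilon=\sqrt{(j+s)/n}$, except with probability $2e^{-s}$.

This gives $\|\sum_iz_iz_i^T\|\le CN$. The bin counts are binomial with mean at most $CN/J$, and $N/J\ge\sqrt N/2$. The first two claims of the lemma follow.

*A lower bound for subsets of the samples.* Call a subject *active* if $\Delta+\int Y\ge c_1$. Since $4L_{uu}\le\Delta+\int Y$, we have $\zeta_c\le c_1+P(\text{active})$. For small $c_1$, therefore, $P(\text{active})\ge\zeta+1/2K$, and every subject with $Y(1)>0$ is active. Let $v_i=(1,z_i)$ for active subjects and $v_i=0$ for the others. We claim that, for some $c_2>0$ and with overwhelming probability,

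$$\frac1N\sum_{i\in\mathcal I}v_iv_i^T\succeq cI\qquad\text{for all }\mathcal I\text{ with }|\mathcal I|\ge(1-c_2)N. \tag{A.1}$$

Fix such a set $\mathcal I$, with $c_2\le1/8K$, and reserve $\lfloor N/8K\rfloor$ of its indices. Let $B$ be the sum in (A.1) over the other indices of $\mathcal I$. For fixed $\lambda>0$ put $q=N^{-1}\operatorname{tr}(B+\lambda)^{-1}$. The Sherman–Morrison formula and (A1) give, with probability tending to one,

$$\frac{p+1}N\ge\frac1N\operatorname{tr}\big[B(B+\lambda)^{-1}\big]\ge\Big(\zeta+\frac1{4K}\Big)\frac q{1+q}-o(1).$$

So $q\le C$, with $C$ independent of $\lambda$. The number of eigenvalues of $B$ below $\lambda$ is at most $2\lambda qN$, and hence has mean at most $C\lambda N$. Replacing one sample changes this number by at most one. By McDiarmid's inequality it is at most $2C\lambda N$, except with probability $e^{-c\lambda^2N}$.

Let $\mathcal W$ be the span of the corresponding eigenvectors. The reserved samples are independent of $\mathcal W$, and $\mathbb Ev_iv_i^T\succeq cI$ by (A3). Fix $\lambda$ small. By the standard fact, the reserved part of the sum is at least $c$ on $\mathcal W$ and has norm at most $C$, except with probability $e^{-cN}$.

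A unit vector close to $\mathcal W$ is then controlled by the reserved samples, and any other unit vector by $B$. This proves (A.1) for one $\mathcal I$, with failure probability $e^{-c_3N}$, where $c_3$ does not depend on $c_2$. For small $c_2$, a union bound over $\mathcal I$ proves the claim.

*The Hessian.* Let $|\beta|+\|\alpha\|_\infty\le C_0$. All but $c_2N/2$ subjects have $|\beta\cdot z_i|\le C$. Let $\mathcal I$ be the set of these subjects, with one sample omitted if required. The maximizer in (2.3) satisfies $|u-v|\le\tau\kappa$. So by (2.4), the second derivative of $N^{-1}\sum_i\ell_i$ in a direction $\delta$ is at least $c\,\mathcal Q$, where

$$\mathcal Q=\frac1N\sum_{i\in\mathcal I}\Big[\Delta_i\big(\delta_\beta\cdot z_i+\delta_\alpha(t_i)\big)^2+\int_0^1Y_i(s)\big(\delta_\beta\cdot z_i+\delta_\alpha(s)\big)^2ds\Big].$$

Put $\delta_0=\int_0^1\delta_\alpha$. For small $c_2$, at least $cN$ subjects in $\mathcal I$ have $Y_i$ constant and positive. They give $\|\delta_\alpha-\delta_0\|_2^2\le C\mathcal Q$. By the bound on the bin counts, replacing $\delta_\alpha$ by $\delta_0$ in $\mathcal Q$ produces a quantity that is at most $C\mathcal Q$. By (A.1), that quantity is at least $c(|\delta_\beta|^2+\delta_0^2)$. Hence $\mathcal Q\ge c|\delta|^2$. ∎
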